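# Optimal Finite Families of Parametrized Variational Inequalities for Strongly Monotone Generalized Nash Equilibrium Problems with Separable Shared Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Nash equilibrium problem (GNEP) with $N$ players, compact convex strategy sets and $m$ separable convex shared constraints. Nabetani, Tseng and Fukushima obtained its equilibria from infinite families of variational inequalities (VIs) parametrized by prices or by resources. We introduce a parametrization that mixes the two and preserves monotonicity, and we construct a finite parameter set from the constraints and a few scalar bounds. If the game is $\mu$-strongly monotone, the resulting solutions come within $\varepsilon$ of every equilibrium that has exact, or sufficiently accurate, multipliers of size at most $\rho$. For normalized data, $\rho\ge1$ and small $\varepsilon$, the number of VIs is of order $\rho^{(m-1)(N-1)/2}(\mu\varepsilon^2)^{-m(N-1)/2}$, with the first factor replaced by $(1+\log\rho)^{N-1}$ when $m=1$. The constant depends only on $m$ and $N$. No method has a better worst-case order that is independent of the number of variables.

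**Key words.** Generalized Nash equilibrium, variational inequality, Lagrange multiplier, mixed parametrization, covering number, lower bound.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the rivals' decisions affect a player's feasible set as well as that player's cost [12, 19]. When the joint constraints are convex and shared by all players, one generalized Nash equilibrium (GNE) can be computed from a single variational inequality (VI) [7]. Such games often have a continuum of GNEs, however, and one would like to know all of them.

Nabetani, Tseng and Fukushima [15] introduced two families of VIs for this purpose. Their price-directed family yields every GNE that has Lagrange multipliers, and it preserves monotonicity when the shared constraints are separable. Their resource-directed family, defined for separable constraints, yields every GNE. Under a constraint qualification (CQ), a bounded set of prices suffices for any bounded set of GNEs [15, Theorem 3.4]. They left open how large the parameter set must be, and their finite sampling schemes carry no guarantee. In one of their tests, 15625 resource-directed samples produced no GNE.

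Facchinei and Sagratella [9] gave another approach to computing all GNEs, and Migot and Cojocaru [13] extended parametrized VIs to constraints that are not shared. Schiro, Pang and Shanbhag [20] and Pustilnik and Borrelli [18] parametrized the ratios of the players' multipliers, which leads to complementarity problems that need not be monotone. Dreves [5] computed all solutions of linear GNEPs. Feinstein, Hey and Rudloff [10] enclosed the equilibrium set for jointly convex costs on a polytope, using multi-objective problems whose number of objectives grows with the number of variables. See [11] for a recent account, which includes active-set descriptions for linear-quadratic games. We know of no earlier result that determines how many subproblems are needed to approximate the GNE set.

We determine this number for strongly monotone games with compact strategy sets and separable convex shared constraints. Let $\mu$ be the modulus of strong monotonicity. Let $\rho$ bound the multipliers, $G$ the range of a player's resource allocation, and $V$ the first-order increase of a player's cost from the equilibria sought. Suppose $\kappa:=\rho G/V\ge1$, and put

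$$
\mathcal N:=\left[\Gamma_m(\kappa)\Big(\frac{V}{\mu\varepsilon^2}\Big)^{m/2}\right]^{N-1},\qquad
\Gamma_m(\kappa):=\begin{cases}\kappa^{(m-1)/2},&m\ge2,\\ 1+\log\kappa,&m=1.\end{cases}\tag{1}
$$

For $\varepsilon$ below a constant multiple of $\sqrt{V/\mu}$, we prove the following.

- A list of $O(\mathcal N)$ strongly monotone VIs, with parameters chosen before the costs are known, approximates all these GNEs within $\varepsilon$ (Theorem 3.2 and Corollary 3.1). Approximate multipliers suffice, and every GNE has them for some $\rho$, without a CQ.
- In some linear-quadratic games, $\Omega(\mathcal N)$ points are needed, however they are computed (Theorem 4.1).

For comparison, a standard Lipschitz estimate for parametric VIs (see, e.g., [17]) shows that a grid of $O((1+\rho L_g/(\mu\varepsilon))^{m(N-1)})$ prices suffices for GNEs with exact multipliers, where $L_g$ is a Lipschitz constant of the constraints. The exponent of $\varepsilon$ in (1) is thus the expected one. The exponent of $1/\mu$ is halved, that of $\rho$ is more than halved, and no Lipschitz constant appears. For $m=1$, the dependence on $\rho$ becomes polylogarithmic. Neither family of [15] attains (1) with a cost-independent list (Proposition 4.1).

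Several ingredients of the proof are classical. Using the difference of a price and a quantity as a coordinate is Minty's parametrization [14], which also underlies Spingarn's decomposition method [22]. Grids whose mesh is the square root of the tolerance appear in Vavasis's work on indefinite quadratic programs [23]. The exponent $(m-1)/2$ is that of polytope approximation [3, 6], and the paraboloid in our lower bound comes from the same subject. We also use bases of maximal determinant, known as Auerbach bases or barycentric spanners [1]. The additional idea is to rescale the players' multipliers separately, which removes $N-1$ dimensions from the covering problem.

Section 2 gives the formulation. Section 3 develops the mixed parametrization and the upper bound, with an extension to individual joint constraints. Section 4 contains the lower bounds, and Section 5 concludes.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the 1-norm, the Euclidean norm and the maximum norm. The vector of ones is $\mathbf 1$, and $e_j$ is the $j$th unit vector. We set $d:=m(N-1)$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and $N$ and may change from line to line. The problem $\mathrm{VI}(F,X)$ asks for $x\in X$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in X$. The map $F$ is $\mu$-strongly monotone on $X$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in X$.

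## 2 Problem Formulation and Assumptions

Let $N\ge2$ and $m\ge1$. Given the rivals' strategies $x_{-\nu}$, player $\nu$ minimizes $\theta_\nu(\cdot,x_{-\nu})$ over

$$K_\nu(x_{-\nu}):=\{y_\nu\in X_\nu\mid g(y_\nu,x_{-\nu})\le0\},$$

where $X_\nu\subseteq\Re^{n_\nu}$ and $g$ takes values in $\Re^m$. A GNE is a profile $x$ at which every player is optimal. Put

$$F_\nu(x):=\nabla_{x_\nu}\theta_\nu(x),\qquad F:=(F_\nu)_{\nu=1}^N,\qquad X:=\Big\{x\in\prod_\nu X_\nu\ \Big|\ g(x)\le0\Big\}.$$

Unless stated otherwise, the following assumptions are in force.

**Assumption A.** *Each $X_\nu$ is nonempty, compact and convex. Each $\theta_\nu(\cdot,x_{-\nu})$ is convex and differentiable, and $F$ is continuous.*

**Assumption B.** *The set $X$ is nonempty, and $g(x)=\sum_\nu g_\nu(x_\nu)$, where each $g_\nu:\Re^{n_\nu}\to\Re^m$ has convex differentiable components.*

Separability is the hypothesis under which both families of [15] preserve monotonicity. If one seeks only the GNEs in a bounded set, as in [15, Theorem 3.4], compactness can be arranged by intersecting each $X_\nu$ with a large ball.

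For $x\in X$ and $\lambda_\nu\in\Re^m_+$, define

$$r_\nu(x,\lambda_\nu):=\max_{y_\nu\in X_\nu}\big\{\langle F_\nu(x),x_\nu-y_\nu\rangle-\langle\lambda_\nu,g(y_\nu,x_{-\nu})\rangle\big\}.\tag{2}$$

Taking $y_\nu=x_\nu$ gives $r_\nu\ge-\langle\lambda_\nu,g(x)\rangle\ge0$. Thus $r_\nu=0$ exactly when $\lambda_\nu\perp g(x)$ and $x_\nu$ attains the maximum. This is the Karush-Kuhn-Tucker (KKT) condition of player $\nu$. In general, convexity shows that player $\nu$ gains at most $r_\nu(x,\lambda_\nu)$ by a feasible deviation. For $\rho>0$, let

$$r^\rho(x):=\sum_\nu\min\{r_\nu(x,\lambda_\nu)\mid\lambda_\nu\ge0,\ |\lambda_\nu|\le\rho\}.$$

Write $v(x):=\|\max\{g(x),0\}\|_\infty$ for the constraint violation.

**Lemma 2.1.** *(a) A point $x\in X$ is a GNE if and only if $r^\rho(x)\to0$ as $\rho\to\infty$.*

*(b) Suppose that $\|F_\nu\|\le L$ on $X$ for all $\nu$ and that, for some $p\ge1$ and $\gamma>0$,*

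$$\operatorname{dist}(y_\nu,K_\nu(x_{-\nu}))^p\le\gamma\,v(y_\nu,x_{-\nu})\qquad\forall x\in X,\ y_\nu\in X_\nu,\ \nu=1,\dots,N.\tag{3}$$

*If $\eta>0$ and $\rho\ge\gamma L^p(N/\eta)^{p-1}$, then $r^\rho(x)\le\eta$ for every GNE $x$.*

*Proof.* The expression in (2) is continuous, concave in $y_\nu$ and affine in $\lambda_\nu$, and both variables range over compact convex sets. The minimax theorem [21] therefore gives

$$r^\rho(x)=\sum_\nu\max_{y_\nu\in X_\nu}\big\{\langle F_\nu(x),x_\nu-y_\nu\rangle-\rho\,v(y_\nu,x_{-\nu})\big\}.\tag{4}$$

Let $x$ be a GNE, so that $\langle F_\nu(x),x_\nu-y_\nu\rangle\le0$ for $y_\nu\in K_\nu(x_{-\nu})$. The maxima in (4) are nonnegative, so the maximizers have violation $O(1/\rho)$. Their cluster points are therefore feasible, and $r^\rho(x)\to0$. The converse holds because $r^\rho(x)$ bounds every player's gain.

For (b), let $\delta:=L\operatorname{dist}(y_\nu,K_\nu(x_{-\nu}))$. Comparing $y_\nu$ with its projection onto $K_\nu(x_{-\nu})$ gives $\langle F_\nu(x),x_\nu-y_\nu\rangle\le\delta$. Either $\delta\le\eta/N$, or $\delta\le\delta^p(N/\eta)^{p-1}\le\rho\,v(y_\nu,x_{-\nu})$. Hence each term of (4) is at most $\eta/N$. $\square$

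The set that we shall approximate is

$$\mathcal E(\rho,V,\eta):=\big\{x\in X\ \big|\ r^\rho(x)\le\eta,\ \ \langle F_\nu(x),y_\nu-x_\nu\rangle\le V\ \ \forall y\in X,\ \forall\nu\big\}.\tag{5}$$

The second condition is automatic if $V\ge\max_X\|F\|\cdot\operatorname{diam}X$. For such $V$, the set $\mathcal E(\rho,V,0)$ consists of the GNEs that have multipliers with $|\lambda_\nu|\le\rho$. Under the CQ of [15, Theorem 3.4], which requires bounded sequences of GNEs to have bounded sequences of multipliers, it is the whole GNE set for large $\rho$. If $g$ is affine and the $X_\nu$ are polytopes, Hoffman's error bound gives (3) with $p=1$, and $\rho=\gamma L$ suffices. Without any CQ, given $\eta>0$, each GNE belongs to $\mathcal E(\rho,V,\eta)$ for some $\rho$.

## 3 A Mixed Parametrized VI Approach to GNE

### 3.1 Mixed Parametrization

We treat the allocation of resources as a variable. Let

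$$Z:=\Big\{(x,\beta)\ \Big|\ x_\nu\in X_\nu,\ g_\nu(x_\nu)\le\beta_\nu\ (\nu=1,\dots,N),\ \ \sum_\nu\beta_\nu=0\Big\}.$$

This set is compact and convex, and its projection onto the $x$-space is $X$. Indeed, for $x\in X$ we have $(x,\beta(x))\in Z$, where

$$\beta_\nu(x):=g_\nu(x_\nu)-g(x)/N.$$

Let $\mathcal B$ be the projection of $Z$ onto the $\beta$-space, and fix $G>0$ with

$$|\beta_\nu-\beta'_\nu|\le G\qquad\forall\beta,\beta'\in\mathcal B,\ \forall\nu.\tag{6}$$

Each $\beta_{\nu,i}$ lies between $\min g_{\nu,i}$ and $-\sum_{\nu'\ne\nu}\min g_{\nu',i}$, so any $G\ge m\max\{\|g(x)\|_\infty\mid x\in\prod_\nu X_\nu\}$ will do.

A *parameter* is a pair $(H,t)$, where $t=(t_\nu)\in\Re^{Nm}$ and $H$ is block diagonal with symmetric positive semidefinite $m\times m$ blocks $H_\nu$. It is *regular* if at most one block is singular. We consider $\mathrm{VI}(F^{H,t},Z)$, where

$$F^{H,t}(x,\beta):=(F(x),\,H\beta+t).$$

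Player $\nu$ thus faces marginal prices $H_\nu\beta_\nu+t_\nu$ that depend on the allocation received. If $H=0$ and $\min_\nu t_{\nu,i}=0$ for each $i$, eliminating $\beta$ gives the price-directed VI of [15], whose map on $X$ is $(F_\nu(x)+\nabla g_\nu(x_\nu)t_\nu)_\nu$. Fixing $\beta$ gives the resource-directed problem $\mathrm{VI}(F,X^\beta)$, where $X^\beta:=\{x\mid(x,\beta)\in Z\}$.

**Proposition 3.1.** *Every $\mathrm{VI}(F^{H,t},Z)$ has a solution. If $F$ is monotone on $X$, then $F^{H,t}$ is monotone on $Z$. For regular parameters, strict and strong monotonicity are also preserved.*

*Proof.* A continuous VI on a nonempty compact convex set is solvable [8, Corollary 2.2.5]. The matrix $H$ is positive semidefinite. For a regular parameter, it is positive definite on the subspace $\sum_\nu\beta_\nu=0$. $\square$

**Lemma 3.1.** *For $x\in X$, $\lambda_\nu\ge0$ and $(y,\beta')\in Z$,*

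$$\langle F_\nu(x),x_\nu-y_\nu\rangle\le r_\nu(x,\lambda_\nu)+\langle\lambda_\nu,\beta'_\nu-\beta_\nu(x)\rangle.\tag{7}$$

*Proof.* We have $g(y_\nu,x_{-\nu})=g_\nu(y_\nu)-\beta_\nu(x)+(1-1/N)g(x)\le\beta'_\nu-\beta_\nu(x)$. Now apply (2). $\square$

The exact inclusion of [15, Corollary 3.2] holds for every choice of $H$.

**Theorem 3.1.** *Fix $H$. If $x$ is a GNE with Lagrange multipliers $\lambda$, then $(x,\beta(x))$ solves $\mathrm{VI}(F^{H,t},Z)$ for some $t$ with $t_N=0$.*

*Proof.* Put $\pi:=\lambda_N-H_N\beta_N(x)$ and $t_\nu:=\lambda_\nu-H_\nu\beta_\nu(x)-\pi$. Sum (7) over $\nu$ with $r_\nu=0$. The common vector $\pi$ contributes nothing, since allocations sum to zero. $\square$

Conversely, if $(x,\beta)$ solves $\mathrm{VI}(F^{H,t},Z)$, then $x$ solves $\mathrm{VI}(F,X^\beta)$. By [15, Theorem 3.6], $x$ is then a GNE provided that, for each $i$, the inequality $g_{\nu,i}(x_\nu)\le\beta_{\nu,i}$ is active for all players or for none. Every pair $(x,\beta(x))$ passes this test.

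### 3.2 Covering the Prices and Allocations

The freedom to choose $H$ is exploited through the next lemma, which does not involve the costs.

**Lemma 3.2.** *Let $\kappa\ge1$. Let $\mathcal B\subseteq\Re^{Nm}$ be a nonempty set whose elements satisfy $\sum_\nu\beta_\nu=0$ and $|\beta_\nu|\le1$ for all $\nu$. Put*

$$\mathcal A:=\big\{(\lambda,\beta)\in\Re^{Nm}_+\times\mathcal B\ \big|\ |\lambda_\nu|\le\kappa,\ \ \langle\lambda_\nu,\beta_\nu-\beta'_\nu\rangle\le2\ \ \forall\beta'\in\mathcal B,\ \forall\nu\big\}.$$

*There is a list of at most $C\,\Gamma_m(\kappa)^{N-1}$ triples $(a,M,\bar u)$, each consisting of a player $a$, invertible $m\times m$ matrices $M_\nu$ and vectors $\bar u_\nu\in\Re^m$ $(\nu\ne a)$, with the following property. For each $(\lambda,\beta)\in\mathcal A$, some triple satisfies*

$$\big\|M_\nu^{-1}(\lambda_\nu-\lambda_a)-M_\nu^T\beta_\nu-\bar u_\nu\big\|_\infty\le C\qquad\forall\nu\ne a.\tag{8}$$

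*Proof.* *Step 1: Rounding.* Choose a finite set $\mathcal B'$ in the subspace $\sum_\nu\beta_\nu=0$ such that

(i) for each $\beta\in\mathcal B$, some $\tilde\beta\in\mathcal B'$ satisfies $|\beta_\nu-\tilde\beta_\nu|\le1/\kappa$ for all $\nu$;

(ii) for each $\tilde\beta\in\mathcal B'$ and each $\nu$, some $\beta\in\mathcal B$ satisfies $|\beta_\nu-\tilde\beta_\nu|\le1/\kappa$.

A sufficiently dense finite subset of $\mathcal B$ qualifies. On $\mathcal B'$ we have $|\beta_\nu|\le2$. Define the finite set

$$\mathcal A':=\big\{(\lambda,\beta)\in\mathbb Z^{Nm}_+\times\mathcal B'\ \big|\ |\lambda_\nu|\le\kappa,\ \ \langle\lambda_\nu,\beta_\nu-\beta'_\nu\rangle\le8\ \ \forall\beta'\in\mathcal B',\ \forall\nu\big\}.$$

If $(\lambda,\beta)\in\mathcal A$ and $\tilde\beta$ is given by (i), then $(\lfloor\lambda\rfloor,\tilde\beta)\in\mathcal A'$. Indeed, changing the two allocations by means of (i) and (ii) raises the bound 2 by at most $1+1$, and rounding $\lambda$ raises it by at most 4.

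*Step 2: Classes.* Given $(\lambda,\beta)\in\mathcal A'$, let $a$ be the first index that minimizes $|\lambda_\nu|$, and put $\alpha_a:=1$. For $\nu\ne a$, let $R_\nu$ be the least element of $\{1,2,4,\dots\}$ with $|\lambda_\nu|\le R_\nu$. Then $R_\nu\le2\kappa$. If $R_\nu=1$, put $\alpha_\nu:=1$. Otherwise $|\lambda_\nu|>R_\nu/2$, and we put

$$\alpha_\nu:=\frac{4R_\nu+|\lambda_a|+R_\nu\langle\mathbf 1,\beta_\nu\rangle}{|\lambda_\nu|}.$$

The numerator lies in $[2R_\nu,7R_\nu]$, so $1\le\alpha_\nu\le14$ in all cases. For $\nu\ne a$, define

$$w_\nu:=\alpha_\nu\lambda_\nu-\lambda_a,\qquad\tau_\nu:=\frac{w_\nu-R_\nu\beta_\nu}{\sqrt{R_\nu}}.$$

Then $\|\tau_\nu\|\le10\sqrt{R_\nu}$. Since $\lambda\ge0$, the choice of $\alpha_\nu$ also gives $\langle\mathbf 1,\tau_\nu\rangle=4\sqrt{R_\nu}$ whenever $R_\nu>1$.

Thus, for $R_\nu=R>1$, the vector $\tau_\nu$ lies in a fixed hyperplane section of a ball of radius $10\sqrt R$. For $R=1$, it lies in a ball of radius 10. For each $R$, partition this set into at most $CR^{(m-1)/2}$ cells of diameter at most 1.

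Put two elements of $\mathcal A'$ in the same class if they have the same $a$ and, for every $\nu\ne a$, the same $R_\nu$ and the same cell. The number of classes is at most

$$N\Big(\sum_{j\ge0,\ 2^j\le2\kappa}C\,2^{j(m-1)/2}\Big)^{N-1}\le C\,\Gamma_m(\kappa)^{N-1}.$$

*Step 3: Estimates within a class.* Let $(\lambda,\beta)$ and $(\lambda',\beta')$ belong to one class, and mark the quantities attached to the latter by primes. Consider

$$Q:=\sum_{\nu=1}^N\Big(\alpha_\nu\langle\lambda_\nu,\beta'_\nu-\beta_\nu\rangle+\alpha'_\nu\langle\lambda'_\nu,\beta_\nu-\beta'_\nu\rangle\Big).$$

Each of the $2N$ terms is at least $-14\cdot8$. Since allocations sum to zero, $Q=-\sum_{\nu\ne a}\langle w_\nu-w'_\nu,\beta_\nu-\beta'_\nu\rangle$. Therefore

$$N-1\ \ge\ \sum_{\nu\ne a}\|\tau_\nu-\tau'_\nu\|^2=\sum_{\nu\ne a}\Big(\frac{\|w_\nu-w'_\nu\|^2}{R_\nu}+R_\nu\|\beta_\nu-\beta'_\nu\|^2\Big)+2Q.$$

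Every term on the right, including each of the $2N$ terms of $Q$, is bounded below by a constant. Each is therefore bounded above by a constant too. As $\alpha_\nu\ge1$, we obtain, for $\nu\ne a$,

$$\|w_\nu-w'_\nu\|\le C\sqrt{R_\nu},\qquad\sqrt{R_\nu}\,\|\beta_\nu-\beta'_\nu\|\le C,\qquad|\langle\lambda_\nu,\beta_\nu-\beta'_\nu\rangle|\le C.\tag{9}$$

*Step 4: Choice of coordinates.* Fix a class and $\nu\ne a$. Let $W_\nu$ consist of $\sqrt{R_\nu}e_1,\dots,\sqrt{R_\nu}e_m$ and all vectors $\lambda_\nu$ that occur in the class. Among the $m\times m$ matrices with columns in $W_\nu$, let $M_\nu$ maximize the absolute value of the determinant. It is invertible, and Cramer's rule gives $\|M_\nu^{-1}w\|_\infty\le1$ for all $w\in W_\nu$. Its entries have absolute value at most $R_\nu$. Hence

$$\|M_\nu^{-1}z\|_\infty\le|z|/\sqrt{R_\nu},\qquad\|M_\nu^Tz\|_\infty\le2\kappa|z|\qquad\forall z\in\Re^m.\tag{10}$$

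For two members of the class,

$$(\lambda_\nu-\lambda_a)-(\lambda'_\nu-\lambda'_a)=(w_\nu-w'_\nu)-(\alpha_\nu-1)\lambda_\nu+(\alpha'_\nu-1)\lambda'_\nu.$$

By (9), (10) and $\lambda_\nu,\lambda'_\nu\in W_\nu$, the image of this vector under $M_\nu^{-1}$ has norm at most $C$.

We also have $\|M_\nu^T(\beta_\nu-\beta'_\nu)\|_\infty\le C$. For a column $\sqrt{R_\nu}e_i$, this is the second estimate in (9). For a column $\lambda''_\nu$ coming from a member $(\lambda'',\beta'')$, write $\beta_\nu-\beta'_\nu=(\beta_\nu-\beta''_\nu)+(\beta''_\nu-\beta'_\nu)$ and use the third estimate twice.

Thus $M_\nu^{-1}(\lambda_\nu-\lambda_a)-M_\nu^T\beta_\nu$ varies by at most $C$ over the class. Let $\bar u_\nu$ be its value at any one member. By (10), the rounding in Step 1 changes this expression by at most $2m+2$ in the maximum norm. This proves (8). $\square$

### 3.3 A Finite Parameter Set

For a parameter $(H,t)$, put $\varphi(\beta):=\frac12\langle H\beta,\beta\rangle+\langle t,\beta\rangle$ and

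$$\operatorname{gap}_{H,t}(x,\beta):=\max_{(y,\beta')\in Z}\big\{\langle F(x),x-y\rangle+\varphi(\beta)-\varphi(\beta')\big\}.$$

This function is nonnegative on $Z$. Since $\varphi$ is convex, it vanishes exactly at the solutions of $\mathrm{VI}(F^{H,t},Z)$. The following theorem, our main result, does not assume monotonicity.

**Theorem 3.2.** *Let $\rho,V>0$, let $G$ satisfy (6), and suppose that $\kappa=\rho G/V\ge1$ and $0<\eta\le V$. There is a set $T$ of at most*

$$C\Big[\Gamma_m(\kappa)\,(V/\eta)^{m/2}\Big]^{N-1}\tag{11}$$

*regular parameters, depending only on the constraints and on $\rho,G,V,\eta$, with the following property. For all costs satisfying Assumption A and every $x\in\mathcal E(\rho,V,\eta)$, there is $(H,t)\in T$ such that*

$$\langle F(x)-F(\hat x),x-\hat x\rangle\ \le\ \operatorname{gap}_{H,t}(x,\beta(x))\ \le\ 2\eta\tag{12}$$

*for every solution $(\hat x,\hat\beta)$ of $\mathrm{VI}(F^{H,t},Z)$.*

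*Proof.* Fix $\beta^\circ\in\mathcal B$. Replace $\theta_\nu$ by $\theta_\nu/V$, $g_\nu$ by $(g_\nu-\beta^\circ_\nu)/G$, and $\beta$ by $(\beta-\beta^\circ)/G$. This leaves $X$ unchanged and turns $\mathcal E(\rho,V,\eta)$ into $\mathcal E(\kappa,1,\eta/V)$. A function $\varphi$ in the new variables corresponds to $V\varphi((\beta-\beta^\circ)/G)$ in the old ones, which has the same form up to an additive constant. We may thus assume that $V=1$, $\rho=\kappa$, $\eta\le1$, and $|\beta_\nu|\le1$ on $\mathcal B$.

For each triple $(a,M,\bar u)$ of Lemma 3.2, consider the cube $\{u\in\Re^d\mid\|u-\bar u\|_\infty\le C\}$, with $C$ as in (8). Choose a grid of at most $C\eta^{-d/2}$ points that comes within Euclidean distance $\sqrt{2\eta}$ of every point of this cube. For each grid point $u$, include in $T$ the regular parameter

$$H_\nu:=M_\nu M_\nu^T,\quad t_\nu:=M_\nu u_\nu\quad(\nu\ne a),\qquad H_a:=0,\quad t_a:=0.$$

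The size of $T$ is bounded by (11).

Let $x\in\mathcal E(\kappa,1,\eta)$ and $\beta:=\beta(x)$, and let $\lambda$ attain the minima in the definition of $r^\kappa(x)$. For $(y,\beta')\in Z$, inequality (7) gives

$$\langle\lambda_\nu,\beta_\nu-\beta'_\nu\rangle\le r_\nu(x,\lambda_\nu)+\langle F_\nu(x),y_\nu-x_\nu\rangle\le2.$$

Hence $(\lambda,\beta)\in\mathcal A$. Take a triple satisfying (8), put $u^*_\nu:=M_\nu^{-1}(\lambda_\nu-\lambda_a)-M_\nu^T\beta_\nu$, and take a grid point $u$ with $\|u-u^*\|^2\le2\eta$. Let $(H,t)$ be the corresponding parameter.

For $(y,\beta')\in Z$, write $z_\nu:=M_\nu^T(\beta'_\nu-\beta_\nu)$ for $\nu\ne a$. Since allocations sum to zero,

$$\langle\lambda,\beta'-\beta\rangle=\sum_{\nu\ne a}\langle\lambda_\nu-\lambda_a,\beta'_\nu-\beta_\nu\rangle=\sum_{\nu\ne a}\langle M_\nu^T\beta_\nu+u^*_\nu,z_\nu\rangle.$$

On the other hand,

$$\varphi(\beta')-\varphi(\beta)=\sum_{\nu\ne a}\langle M_\nu^T\beta_\nu+u_\nu,z_\nu\rangle+\tfrac12\|z\|^2.$$

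Summing (7) over $\nu$, we obtain

$$\langle F(x),x-y\rangle+\varphi(\beta)-\varphi(\beta')\le\eta+\langle u^*-u,z\rangle-\tfrac12\|z\|^2\le\eta+\tfrac12\|u^*-u\|^2\le2\eta.$$

This is the second inequality in (12). If $(\hat x,\hat\beta)$ solves the VI, the convexity of $\varphi$ gives $-\langle F(\hat x),x-\hat x\rangle\le\varphi(\beta)-\varphi(\hat\beta)$. Adding $\langle F(x),x-\hat x\rangle$ to both sides yields the first inequality. $\square$

**Corollary 3.1.** *Suppose that $F$ is $\mu$-strongly monotone on $X$, $\kappa\ge1$ and $0<\varepsilon\le\sqrt{V/\mu}$. Put $\eta:=\mu\varepsilon^2/2$. Then $T$ defines at most $C\mathcal N$ strongly monotone VIs, and every point of $\mathcal E(\rho,V,\eta)$ is within $\varepsilon$ of the $x$-part of one of their solutions.*

*If $r^\rho$ is $\ell$-Lipschitz on $X$, this remains true after discarding the solutions with $r^\rho(\hat x)>\eta+\ell\varepsilon$. Each remaining point is feasible, and no player can gain more than $\eta+\ell\varepsilon$ by deviating from it.*

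*Proof.* By (12), $\mu\|x-\hat x\|^2\le\mu\varepsilon^2$. Such a point $\hat x$ satisfies $r^\rho(\hat x)\le\eta+\ell\varepsilon$, and $r^\rho$ bounds each player's gain. $\square$

By (4), $r^\rho$ is Lipschitz on $X$ whenever $F$ is, and it is evaluated by solving $N$ convex programs.

**Remark 3.1.** The construction of $T$ is finite. Because condition (ii) is blockwise, one can approximate each block projection of $\mathcal B$ within $1/(2\kappa)$ by an inscribed polytope. This takes $O(\kappa^{(m-1)/2})$ nearest-point computations per player [3]. One then lets $\mathcal B'$ consist of the points of a sufficiently fine lattice in $\{\sum_\nu\beta_\nu=0\}$ whose blocks are within $1/\kappa$ of these polytopes. For fixed $m$ and $N$, the rest of Lemma 3.2 takes a number of arithmetic operations polynomial in $\kappa$.

For a single shared constraint, the logarithm in (1) allows us to reach all GNEs without a CQ.

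**Corollary 3.2.** *Let $m=1$, let the $X_\nu$ and $g_\nu$ be semialgebraic, and let $F$ be strongly monotone on $X$. As $\varepsilon\to0$, the solutions of $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^{N-1}\big)$ strongly monotone VIs come within $\varepsilon$ of every GNE. Here the constant depends on the game.*

*Proof.* The Łojasiewicz inequality [2, Corollary 2.6.7] states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^p\le\gamma|f_2|$ for some $p\ge1$ and $\gamma>0$. Let $S_\nu$ be the set of minimizers of $g_\nu$ on $X_\nu$. We obtain

$$\operatorname{dist}(y_\nu,S_\nu)^p\le\gamma s,\qquad s:=g_\nu(y_\nu)-\min_{X_\nu}g_\nu,$$

for all $y_\nu\in X_\nu$. By compactness, $p$ and $\gamma$ can be taken common to all players.

Let $x\in X$ and suppose that $v:=g(y_\nu,x_{-\nu})>0$. Then $v\le g_\nu(y_\nu)-g_\nu(x_\nu)\le s$. By convexity, moving $y_\nu$ the fraction $v/s$ of the way to its projection onto $S_\nu$ gives a point of $K_\nu(x_{-\nu})$. Thus $\operatorname{dist}(y_\nu,K_\nu(x_{-\nu}))^p\le(v/s)^p\gamma s\le\gamma v$, which is (3).

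By Lemma 2.1(b), all GNEs lie in $\mathcal E(\rho,V,\mu\varepsilon^2/2)$ for a fixed $V$ and some $\rho\ge V/G$ that is polynomial in $1/\varepsilon$. Apply Corollary 3.1. $\square$

This covers [15, Example 2], with $X_\nu=[0,1]$, where one GNE has no multipliers.

### 3.4 Individual Joint Constraints

In this subsection we replace the shared constraints by

$$g_\nu(x_\nu)\le h_\nu(x_{-\nu}),\qquad\nu=1,\dots,N.\tag{13}$$

Here $g_\nu$ is as before, and $h_\nu$ is an arbitrary function with values in a compact box $D_\nu\subset\Re^m$ of 1-norm diameter at most $G$. Assume that a feasible profile exists. In (2), replace $g(y_\nu,x_{-\nu})$ by $g_\nu(y_\nu)-h_\nu(x_{-\nu})$. In (5), let $x$ range over the feasible profiles and $y$ over $\prod_\nu X_\nu$. Introduce an extra block $\beta_{N+1}$, and put

$$\tilde Z:=\Big\{(x,\beta)\ \Big|\ x_\nu\in X_\nu,\ g_\nu(x_\nu)\le\beta_\nu,\ \beta_\nu\in D_\nu\ (\nu\le N),\ \ \sum_{\nu=1}^{N+1}\beta_\nu=0\Big\}.$$

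Set $\beta_\nu(x):=h_\nu(x_{-\nu})$ for $\nu\le N$ and $\beta_{N+1}(x):=-\sum_{\nu\le N}\beta_\nu(x)$.

**Theorem 3.3.** *For the constraints (13), Proposition 3.1 and Theorem 3.2 hold with $\tilde Z$ in place of $Z$ and with the exponent $N$ in place of $N-1$ in (11). Monotonicity of $F$ is now understood on $\prod_\nu X_\nu$.*

*Proof.* The set $\tilde Z$ is nonempty, compact and convex, and it contains $(x,\beta(x))$ for each feasible $x$. For $(y,\beta')\in\tilde Z$ and $\nu\le N$, we have $g_\nu(y_\nu)-h_\nu(x_{-\nu})\le\beta'_\nu-\beta_\nu(x)$, so (7) holds. Regard $N+1$ as a player with no strategy variables and with $\lambda_{N+1}=0$ and $r_{N+1}=0$. Then (7) holds for this player too. Condition (6) holds with $NG$ in place of $G$, and $\Gamma_m(N\kappa)\le C\,\Gamma_m(\kappa)$. The proofs of Proposition 3.1 and Theorem 3.2 use no other property of the constraints, so they apply with $N+1$ players. $\square$

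## 4 Lower Bounds and Examples

We return to shared constraints.

### 4.1 Optimality of the Number of VIs

**Theorem 4.1.** *Let $\mu,\rho,G,V>0$ with $\kappa=\rho G/V\ge1$. There is a GNEP with quadratic costs, polytopes $X_\nu$, affine $g$ satisfying (6), and $\mu$-strongly monotone $F$ such that, for every $0<\varepsilon\le c\sqrt{V/\mu}$, the set $\mathcal E(\rho,V,0)$ contains at least $c\mathcal N$ GNEs at pairwise distances greater than $2\varepsilon$. Hence any set that comes within $\varepsilon$ of all of them has at least $c\mathcal N$ elements.*

The number of variables in this game grows with $\kappa$. For $m\ge2$, the bound $V$ in (5) will hold at every $x\in X$. For $m=1$, we claim it only at the equilibria constructed.

*Proof.* We first construct a game with $\mu=1$ and then rescale it. Each player $\nu<N$ chooses $x_\nu=(s,z)$ in the polytope

$$Y:=\Big\{(s,z)\in\Re^k_+\times(\Re^m)^k\ \Big|\ \sum_{l=1}^ks_l=1,\ \ \|z_l\|_\infty\le s_l\ \ \forall l\Big\}$$

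and uses the resources $h(s,z):=\sum_l(s_lb_l+A_lz_l)$. The integer $k$, the vectors $b_l$ and the matrices $A_l$ are specified below. Their entries will be bounded in terms of $m$, so that $\|h\|_\infty\le C_0$ on $Y$ for a constant $C_0$.

Player $N$ chooses $q\in[-NC_0,NC_0]^m$ at cost $\frac12\|q-NC_0\mathbf 1\|^2$. The shared constraint is

$$g(x):=\sum_{\nu<N}h(x_\nu)+q\le0.$$

For any $x_1,\dots,x_{N-1}\in Y$, we take $q=-\sum_{\nu<N}h(x_\nu)$. Then $g(x)=0$, and player $N$ satisfies the KKT condition with the bounded multiplier $NC_0\mathbf 1-q\ge0$.

For an index $j$ and $\lambda\in\Re^m_+$, consider the strategy

$$s=e_j,\qquad z_j=-A_j^T\lambda,\qquad z_l=0\quad(l\ne j)\tag{14}$$

of a player $\nu<N$. The costs below give $F_\nu=(f,z)$ at this strategy, for some $f\in\Re^k$. We claim that the player satisfies the KKT condition with multiplier $\lambda$ if

$$\|A_j^T\lambda\|_\infty\le1,\qquad f_l+\langle\lambda,b_l\rangle-|A_l^T\lambda|\ \ge\ f_j+\langle\lambda,b_j\rangle\quad\forall l\ne j.\tag{15}$$

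The first condition places (14) in $Y$. In the linear function $\langle F_\nu,\cdot\rangle+\langle\lambda,h(\cdot)\rangle$, the coefficient of $z_j$ is zero and that of $z_l$ is $A_l^T\lambda$ for $l\ne j$. The second condition therefore shows that this function is at least $f_j+\langle\lambda,b_j\rangle$ on $Y$. This is its value at (14), which proves the claim.

*Case $m\ge2$.* Let $\theta_\nu:=\frac12\|x_\nu\|^2$ for $\nu<N$, so that $f=e_j$. Let $p_1,\dots,p_k$ be the points of $(10m/\sqrt\kappa)\,\mathbb Z^{m-1}$ in $[0,1]^{m-1}$. Then $k\ge c\kappa^{(m-1)/2}$. Writing $\lambda=(\lambda',\lambda'')\in\Re^{m-1}\times\Re$, define $b_l$ and $A_l$ by

$$b_l:=\big(-p_l,\ \tfrac12\|p_l\|^2\big),\qquad A_l^T\lambda:=\Big(\frac{\lambda'-\lambda''p_l}{\sqrt\kappa},\ \frac{\lambda''}{\kappa}\Big).$$

For $(\xi,\sigma)\in[0,\frac12]^{m-1}\times[\frac12,1]$, take $\lambda=(\sigma\kappa p_j+\sqrt\kappa\,\xi,\ \sigma\kappa)$. Then $\lambda\ge0$, $|\lambda|\le2m\kappa$ and $A_j^T\lambda=(\xi,\sigma)$.

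For $l\ne j$, put $\delta:=\sqrt\kappa\,(p_l-p_j)$, so that $\|\delta\|\ge10m$. Direct computation gives

$$\langle\lambda,b_l-b_j\rangle=\tfrac\sigma2\|\delta\|^2-\langle\xi,\delta\rangle,\qquad A_l^T\lambda=(\xi-\sigma\delta,\ \sigma).$$

Hence

$$\langle\lambda,b_l-b_j\rangle-|A_l^T\lambda|\ \ge\ \tfrac14\|\delta\|^2-\tfrac32\sqrt m\,\|\delta\|-m\ \ge\ 1,$$

and (15) holds.

*Case $m=1$.* Let $k:=1+\lfloor\log_{24}\kappa\rfloor$, $A_l:=24^{1-l}$ and $b_l:=2A_l$. Let $S$ be the skew-symmetric matrix with entries $S_{lj}:=6\operatorname{sign}(l-j)$. For each $\nu<N$, give player $N$ an additional variable $y\in[-2,2]^k$, which does not enter $g$. With $x_\nu=(s,z)$ and a number $P>0$, set

$$\theta_\nu:=\tfrac12\|x_\nu\|^2+\tfrac P2\|s-y\|^2+\tfrac12\langle Sy,s\rangle,$$

and add $\frac12\|y\|^2+\frac P2\|s-y\|^2-\frac12\langle Sy,s\rangle$ to $\theta_N$. The Jacobian of $F$ is the sum of the identity, a positive semidefinite matrix and a skew-symmetric matrix. Thus $F$ is 1-strongly monotone.

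When $s=e_j$, take $y=(Pe_j-\frac12Se_j)/(1+P)$. Then $\nabla_y\theta_N=0$, and so

$$f=\nabla_s\theta_\nu+\nabla_y\theta_N=(I+\tfrac12S)(e_j+y).$$

As $P\to\infty$, we have $y\to e_j$ and $f\to2e_j+Se_j$. Fix $P$ so large that $y\in[-2,2]^k$ and $\|f-2e_j-Se_j\|_\infty\le1$ for every $j$.

For $\sigma\in[\frac12,1]$, take $\lambda=24^{j-1}\sigma\le\kappa$, so that $A_j\lambda=\sigma$. The second condition in (15) reads $f_l+24^{j-l}\sigma\ge f_j+2\sigma$. Its right side is at most 5. Its left side is at least 5 for $l>j$, and at least $-7+12=5$ for $l<j$. Thus (15) holds.

*Counting and scaling.* In both cases $k\ge c\,\Gamma_m(\kappa)$. Each player $\nu<N$ may independently choose any index $j$ and any value of $A_j^T\lambda$ in an $m$-dimensional cube of side $\frac12$, and every such choice gives a GNE. Restrict the cubes to grids of mesh $3\varepsilon$, where $\varepsilon\le\frac12$. Since $\|e_j-e_l\|=\sqrt2$ for $l\ne j$, we obtain at least $\big(k(6\varepsilon)^{-m}\big)^{N-1}$ GNEs at pairwise distances greater than $2\varepsilon$.

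At these GNEs, $\|f\|_\infty\le7$ and $\|z_j\|_\infty\le1$. The gradient of $\theta_N$ is bounded in $q$ and vanishes in the variables $y$, if present. The function $g$ is bounded by a constant on the strategy sets. Hence there is $C_1=C_1(m,N)$ such that (6) holds with $G=C_1$ and all these GNEs lie in $\mathcal E(C_1\kappa,C_1^2,0)$. For $m\ge2$, both $\|F\|$ and $\operatorname{diam}X$ are bounded by constants, so $C_1$ can be chosen to make the bound $C_1^2$ valid on all of $X$.

Finally, multiply the costs by $V/C_1^2$, multiply each $g_\nu$ by $G/C_1$, and dilate the strategy space by the factor $\sqrt{V/\mu}/C_1$. The modulus becomes $\mu$, and the three bounds become $\rho$, $G$ and $V$. Distances are multiplied by the dilation factor, so the count becomes at least $c\mathcal N$ for $\varepsilon\le\sqrt{V/\mu}/(2C_1)$. $\square$

### 4.2 Comparison with Price-Directed and Resource-Directed Parametrizations

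Let $x_\nu=(u_\nu,z_\nu)\in[-2,2]^m\times[-2,2]^m$ and $g_\nu(x_\nu)=u_\nu$, and let $0<\mu\le1$. Consider the two families of $\mu$-strongly monotone games

$$\theta_\nu=\tfrac\mu2\|x_\nu\|^2-\langle p_\nu,u_\nu\rangle,\tag{16}$$

$$\theta_\nu=\tfrac\mu2\big(\|u_\nu-p_\nu\|^2+\|z_\nu\|^2\big)+\sum_{i=1}^m\sqrt{\mu^2+(u_{\nu,i}-p_{\nu,i}-\mu z_{\nu,i})^2},\tag{17}$$

indexed by $(p_1,\dots,p_{N-1})\in[0,1/N]^d$. In (16) we set $p_N=0$, and $x^*=0$ is a GNE with multipliers $p_\nu$. In (17) we set $p_N=-\sum_{\nu<N}p_\nu$, and $x^*_\nu=(p_\nu,0)$ defines a GNE with zero multipliers.

The bounds $\rho,G,V$ can be chosen to depend only on $m$ and $N$. By Corollary 3.1, one list of $C\mu^{-d/2}$ mixed parameters approximates $x^*$ within $\frac12$ in all these games.

**Proposition 4.1.** *A list of price vectors whose price-directed VIs approximate $x^*$ within $\frac12$ in all the games (16) has at least $c\mu^{-d}$ elements. The same holds for a list of allocations whose resource-directed VIs do so in all the games (17).*

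*Proof.* Let $\hat x$ be a solution with $\|\hat x-x^*\|\le\frac12$. The box constraints are inactive at $\hat x$.

For (16) and a price vector $\omega$, the KKT condition gives $\mu\hat u_\nu-p_\nu+\omega_\nu+\pi=0$ for a common vector $\pi$. Thus $\|p_\nu-(\omega_\nu-\omega_N)\|_\infty\le\mu$ for $\nu<N$.

For (17) and an allocation $\beta$, put $\zeta:=\hat u_{\nu,i}-p_{\nu,i}-\mu\hat z_{\nu,i}$. Stationarity in $z_{\nu,i}$ gives $\hat z_{\nu,i}=\zeta/\sqrt{\mu^2+\zeta^2}$. Since $|\hat z_{\nu,i}|\le\frac12$, we have $|\zeta|\le\mu$, and so $\beta_{\nu,i}\ge\hat u_{\nu,i}\ge p_{\nu,i}-2\mu$. The blocks of both $\beta$ and $p$ sum to zero, whence $\|\beta-p\|_\infty\le2N\mu$.

In either case, one element of the list serves a set of indices $p$ of volume at most $C\mu^d$, whereas the total volume is $N^{-d}$. $\square$

### 4.3 The Role of Separability

**Example 1.** Let $N=2$, let $X_1=X_2$ be the ball of radius 3 about the origin in $\Re^k$, and put

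$$\theta_1=\theta_2=\tfrac12\|x_1\|^2+\tfrac12\|2x_1+x_2\|^2,\qquad g(x)=\tfrac12\big(\|x_1+x_2\|^2-1\big).$$

The single shared constraint is convex but not separable. The modulus of strong monotonicity and the bounds on $\|F\|$, $|g|$ and $\operatorname{diam}X$ do not depend on $k$.

For any unit vector $e$, at the point $(-e,2e)$ we have $g=0$, $F_1=-e$, $F_2=0$ and $\nabla_{x_1}g=e$. This point is therefore a GNE with multipliers $(1,0)$. The GNE set thus contains a sphere of dimension $k-1$. Without separability, no covering bound independent of the number of variables is possible.

## 5 Concluding Remarks

For strongly monotone games with compact strategy sets and separable convex shared constraints, (1) is the exact worst-case order, for small $\varepsilon$, of the number of points needed to approximate $\mathcal E(\rho,V,0)$. The mixed parametrization attains it with one strongly monotone VI per point.

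The retained points are approximate GNEs, and we do not claim that each of them is near an exact one. Without strong monotonicity, Theorem 3.2 controls the gap function rather than the distance. The bound grows exponentially with $m(N-1)$, as Theorem 4.1 shows it must. We have not optimized the constants or tested the method numerically. It would be useful to choose the matrices $H_\nu$ adaptively, so that the number of VIs reflects the local structure of the particular GNE set [4], and to see whether the method helps in multi-leader-follower models [16].
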